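# Two Collisions per Player: The Cost of Coordination in Multi-Player Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ anonymous players who share $K\ge N$ arms, learn about each other only through collisions, and must settle on the best $N$ arms. The DLC algorithm of Verma (2021, Chapter 5) does this with $O(NK\log(K/\delta))$ collisions. We determine how far this bound can be improved. Reaching the optimal allocation with constant probability requires $(2-o(1))N$ collisions, even if the players know $N$ and the means and share random bits. Conversely, $2(N-1)$ collisions suffice if players may idle, as they do in DLC. If they must play in every round, $2(N-1)+O(N^2/K)$ suffice in expectation. The last bound rests on a new orthogonalization procedure. It seats $K$ players on $K$ arms with $O(K)$ collisions in polylogarithmic time, whereas musical chairs incurs $\Omega(K\log K)$ collisions.

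**Keywords:** Multi-Player Multi-Armed Bandits, Collision Complexity, Lower Bounds, Symmetry Breaking, Pure Exploration

## 1 Collisions in Multi-Player Multi-Armed Bandits

In an ad hoc network, identical devices must divide a set of channels among themselves without a controller. A collision wastes a transmission and drains a battery. It is also the only evidence a device has that anyone else is present, so some collisions are unavoidable.

Verma (2021, Chapter 5) makes the number of collisions an explicit objective alongside sample complexity. The DLC algorithm proposed there separates the players by random hopping and counts them by making every pair collide. A Leader then learns the best arms and announces them in binary. The bounds given for these three steps are $O(NK\log(K/\delta))$, $O(N^2)$ and $O(N\log K)$ collisions, and no lower bound is given.

We show that the right answer is two collisions per player. Our contributions are as follows.

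- In Section 3, we prove a lower bound of $2N-O(N\log\log N/\log N)$ at any fixed confidence. When $N$ is unknown and $\delta\le 2^{-N}$, the bound becomes $2(N-1)$.
- In Section 4, we separate any $N\le K$ players, without idling, at an expected cost of $O(N^2/K)$ collisions. This order is optimal. When $N=K$, any method that ignores the arm labels, including random hopping, loses a factor $\log K$.
- In Section 5, we reach a near-optimal allocation with $2(N-1)$ collisions when idling is allowed, and with $2(N-1)+O(N^2/K)$ in expectation when it is not. Another $2(N-1)$ collisions make the running time adapt to the unknown gap.

### 1.1 Related Work

Hopping at random until a collision-free arm is found is the musical chairs routine of Rosenski et al. (2016). Boursier and Perchet (2019) follow it with the all-pairs counting step that DLC also uses. Wang et al. (2020) use a leader and set one arm aside during initialization. Bubeck et al. (2021) avoid collisions altogether, but their players have distinct identities. Zhang et al. (2026) study anonymous symmetry breaking through its error exponent in the number of rounds. To our knowledge, neither the sharp number of collisions nor an $O(N)$ bound for all $N\le K$ without idling was known.

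Orthogonalization resembles tight renaming (Alistarh et al., 2014) and open-address hashing at full load (Yao, 1985; Farach-Colton et al., 2024). Our players, however, have no shared memory, and an unseated player cannot wait for free.

We borrow three ideas. Marking finished subtrees comes from the progress trees of Kanellakis and Shvartsman (1992). Replacing messages by waiting is classical in synchronous election (Frederickson and Lynch, 1987). The recursion in Lemma 4 is in the spirit of the branching argument of Erdős and Lovász (1975) for intersecting families.

## 2 Problem Setup

There are $K\ge4$ arms with reward distributions on $[0,1]$ and distinct means $\mu_{(1)}>\dots>\mu_{(K)}$. The $N\le K$ players know $K$, the arm labels and the round number. They are *anonymous*: all run the same algorithm with independent private randomness.

A player who is alone on an arm observes an independent reward. Otherwise she learns only that she has collided, and we set $\eta_{n,t}=1$ for player $n$ in round $t$. Following Verma (2021), the number of collisions is
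$$C=\sum_{t\ge1}\sum_{n\in[N]}\eta_{n,t},$$
so two players on one arm count twice. When *idling* is allowed, a player may also skip a round and observe nothing.

**Definition 1.** Let $\epsilon>0$ and $\delta\in(0,1/2]$. A player *ends on* an arm if she plays it in all sufficiently late rounds. A run *succeeds* if the players end on distinct arms whose means sum to at least $\sum_{i\le N}\mu_{(i)}-\epsilon$. A policy is *$(\epsilon,\delta)$-correct* if, without knowing $N$, it succeeds with probability at least $1-\delta$ for every $N\le K$ and all reward distributions.

For given $N$ and reward distributions, let $C^\star$ be the least $c$ such that some $(\epsilon,\delta)$-correct policy satisfies
$$\Pr\{\text{success and } C\le c\}\ge1-\delta .$$

Let $\Delta=\mu_{(N)}-\mu_{(N+1)}$, with $\Delta=\infty$ if $N=K$, and put $m=\lfloor\epsilon/\Delta\rfloor$. In a successful run, at most $m$ players end outside the top $N$ arms.

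## 3 Lower Bounds on the Number of Collisions

**Theorem 1.** Consider any policy for anonymous players. It may use idling, shared random bits, and knowledge of $N$ and the reward distributions. If an integer $s\ge1$ satisfies $(2s^2)^{s+2}\le N/(m+1)$, then
$$\mathbb E\big[(2N-C)^+\,\mathbb 1\{\text{success}\}\big]\le \frac{20N}{s}.$$
In particular, $C^\star\ge 2N-40N/s$.

When $\epsilon<\Delta$, we can take $s$ of order $\log N/\log\log N$. More generally, we can let $s\to\infty$ whenever $N\to\infty$ and $\epsilon/\Delta=o(N)$. For small $\delta$ the error term disappears.

**Theorem 2.** If $\delta\le2^{-N}$ and $\epsilon$ is smaller than every gap between consecutive means, then $C^\star\ge2(N-1)$, with or without idling.

A group of $d$ players linked by a tree of two-player collisions pays $2d-2$. To go well below $2N$, a policy must therefore leave many small groups unconnected to everyone else. Nobody would notice if such a group were absent, and its arms would then stay empty. We show that anonymous players cannot make these groups form reliably.

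### 3.1 Thin Components

Fix the policy, the reward distributions and any shared random bits. A player's *seed* consists of her private randomness and a table of the rewards she would receive on each arm in each round. Seeds are i.i.d., and a player's action is determined by her seed and her past collision indicators. Any finite set of players with seeds thus determines a *run*, even if it has more than $N$ or $K$ players.

A *pair collision* occurs when exactly two players play an arm. Let $G_t$ be the graph joining players who had a pair collision before round $t$, and let $G_\infty=\bigcup_tG_t$.

**Definition 2.** A component $S$ of $G_\infty$ is *thin* if its members suffer fewer than $2|S|$ collisions in total.

**Lemma 1.** In a run of $N$ players, $2N-C$ is at most twice the number of thin components. Moreover, a thin component $S$ has the following properties.

1. An arm played by a member of $S$ has either no outsider and at most two members, or at least two outsiders. The second case occurs in at most one round.
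2. The outsiders act exactly as they do in the run without $S$.

*Proof.* A component $S$ contains at least $|S|-1$ pair collisions, which contribute $2|S|-2$ to $C$. This gives the first claim.

If $S$ is thin, at most one pair (member, round) can therefore belong to a collision of three or more players. Pair collisions never join $S$ to an outsider, so property 1 follows. By property 1, deleting $S$ changes no outsider's indicator in a round where the outsiders' actions are unchanged. Property 2 follows by induction on the round. ∎

*Proof of Theorem 2.* Take a policy attaining $C^\star$, and apply a union bound over the $2^N-1$ nonempty sets of players. With positive probability, all their runs succeed and the full run has $C\le C^\star$.

On this event, let $S$ be thin. By Lemma 1, the other players end on the top $N-|S|$ arms, so a member of $S$ ends on the $N$-th best arm. Hence at most one component is thin, and $C\ge2N-2$. ∎

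### 3.2 Analysis at Fixed Confidence

For fixed $\delta$ the union bound is unavailable. We instead add fresh players to a run and measure how often they disturb a given component.

**Definition 3.** A *contact round* of a set $A$ of players is a round in which a member of $A$ shares an arm with a non-member. The set $A$ *hits* a player $j\notin A$ if there is a round $t$ such that:

- $t$ is the first or second contact round of $A$;
- $A$ is a component of $G_t$;
- in round $t$, player $j$ shares an arm with a member of $A$, and at most two non-members play that arm.

Let $s$ be as in Theorem 1. Given the seeds of $N$ players, let $q_k(j)$ be the probability that a set of $k$ additional players with fresh seeds hits $j$ in the run of all $N+k$ players. Define
$$h_j=\sum_{k=1}^s\frac{N^k}{k!}\,q_k(j).$$

**Lemma 2.** $\mathbb E\sum_{j\in[N]}h_j\le8sN$.

The next lemma says that two competing ways of forming a thin component must disturb each other.

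**Lemma 3.** Let $W,P,U,U'$ be disjoint sets of players with $U,U'\ne\emptyset$. Suppose that $S=P\cup U$ is a thin component in the run of $W\cup S$, and that $S'=P\cup U'$ is a thin component in the run of $W\cup S'$. If $P=\emptyset$, suppose also that a member of $S$ and a member of $S'$ end on the same arm in their respective runs. Then one of the following holds:

- some $A\subseteq U'$ hits a member of $S$ in the run of $W\cup S\cup A$;
- some $A\subseteq U$ hits a member of $S'$ in the run of $W\cup S'\cup A$.

Put $L=s^2$. In a run of $N$ players, call a thin component $S$ *light* if $|S|\le s$ and $\sum_{j\in S}h_j\le L$.

**Lemma 4.** Fix $1\le d\le s$, an arm $x$, and the seeds of a set $W$ of $N-d$ players. Let $S$ be a set of $d$ further players with fresh seeds. The probability that $S$ is a light component with a member ending on $x$ is at most $(2L)^d\,d!/N^d$.

These lemmas, and all other missing proofs, are in the Appendix.

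*Proof of Theorem 1.* In a successful run, each thin component is of at least one of four kinds.

1. *It has more than $s$ members.* There are at most $N/s$ of these.
2. *No member ends on a top-$N$ arm.* There are at most $m$ of these.
3. *It has $\sum_{j\in S}h_j>L$.* By Lemma 2, their expected number is at most $8sN/L=8N/s$.
4. *It is light and a member ends on a top-$N$ arm.*

To count the last kind, fix a set $S$ of size $d$ and condition on the other seeds. By Lemma 1, the other players act as in their own run. Success requires that in this run they end on distinct arms and leave at most $d+m$ top arms unused. A member of $S$ must end on one of these arms. By Lemma 4, the expected number of such components of size $d$ in successful runs is at most
$$\binom Nd(d+m)(2L)^d\frac{d!}{N^d}\le(d+m)(2L)^d.$$

The expected number of thin components in successful runs is therefore at most
$$\frac{9N}s+m+s(s+m)(2s^2)^s\le\frac{9N}s+(m+1)(2s^2)^{s+1}\le\frac{10N}s.$$
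Lemma 1 and averaging over the shared bits give the stated inequality. It implies $(1-\delta)(2N-C^\star)\le20N/s$, which gives the bound on $C^\star$. ∎

## 4 Algorithm for Orthogonalization

In this section idling is forbidden, and the aim is only to seat the players on distinct arms. We first record two obstacles.

**Proposition 1.**

1. Every policy has at least $N(N-1)/(8K)$ expected collisions in the first round.
2. Suppose $N=K$ and each player sees the arms through her own independent, uniformly random relabeling. Then every policy has at least $(K\ln K)/15$ expected collisions in the first $\lfloor K/2\rfloor$ rounds.

Relabeling does not affect musical chairs or the first phase of DLC, so part 2 applies to both. To do better, the seated players must use the labels to locate vacancies and report them.

### 4.1 Algorithm: OTS

We call the algorithm Orthogonalization by Tree Search (OTS). Let $M=\lfloor K/2\rfloor$. Arms $1,\dots,2M-1$ form a binary tree in which each $v<M$ has children $2v$ and $2v+1$. The remaining one or two arms are *spare*, and arm $K$ is the *parking arm*.

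The tree has depth $D=\lfloor\log_2(2M-1)\rfloor$. For $1\le\ell\le D$, an *$\ell$-block* is a subtree rooted at depth $D-\ell$. There are at most $K2^{-\ell}$ such blocks, and together they contain all the leaves. An $\ell$-block with $b$ arms has $(b+1)/2$ leaves, and $2^\ell\le b+1\le2^{\ell+1}$.

In round 1, each player plays a uniformly random leaf and takes it as her *seat* if she is alone. She is a *member* of every block containing that leaf. Seats are never given up. Unless instructed otherwise, seated players play their seats and unseated players play the parking arm.

The players then run stages $\ell=1,\dots,D$. All $\ell$-blocks work in parallel on a fixed schedule. A seated player may *mark* a child of her seat to record that its subtree is full, and marks persist between stages. Nobody is *awake* when a stage begins. Below, $\kappa$ is a large absolute constant.

> **Stage $\ell$ in a block $B$ with $b$ arms** (depths are measured within $B$)
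>
> 1. **Root.** For $i=\ell+2,\dots,1$, repeat $\kappa\ell$ times: each unseated member plays the root with probability $2^{-i}$. If she is alone there, she takes it as her seat and becomes awake.
> 2. **Descent.** For $d=1,\dots,\ell$ and each side (left, then right):
>    - Each awake player at depth $d-1$ plays her child on that side for one round, if it exists and is unmarked.
>    - A collision wakes the child's occupant. If there is no collision, the visitor becomes the *agent* of that vacancy for the next call of Match.
>    - The block runs Match. Each newly seated player becomes awake.
> 3. **Ascent.** For $d=\ell,\dots,1$ and each side: each awake player at depth $d$ on that side who has no unmarked child plays her parent for one round. The parent's occupant marks that child on observing the collision.

The *participants* in Match are the unseated members and the agents who have not yet been matched. A participant plays the parking arm whenever she is not instructed to play her channel.

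> **Sub-routine: Match**
>
> For $i=\ell+2,\dots,1$, run $\kappa\ell$ trials. In each trial, every participant chooses a uniformly random *channel* among the first $\min\{2^i,b\}$ arms of $B$.
>
> 1. All participants play their channels. A non-participant who observes a collision parks for the rest of the trial.
> 2. The unseated participants play their channels.
> 3. The agents play their channels.
> 4. Participants who were alone on their channels in step 2 or 3 play them again. Those who now collide are *matched*.
> 5. For $\ell+1$ rounds, each matched unseated player plays her channel. Her agent joins her in the rounds given by the 1-bits of the vacancy's index in $B$.
>
> After the trial, the matched player takes that vacancy as her seat, and both stop participating.

Step 1 clears the chosen channels of bystanders. A match therefore occurs exactly when a channel is chosen by one unseated player and one agent, and the index is then transmitted without error.

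After stage $D$, each unseated player hops until she is alone on an arm, which becomes her seat. Each hop goes to a uniform spare arm with probability $1/2$, and to a uniform arm otherwise.

### 4.2 Analysis of OTS

**Theorem 3.** For every $N\le K$, OTS seats all players on distinct arms with $O(N^2/K)$ expected collisions and in $O(\log^5K)$ expected rounds. The probability that someone is unseated $t$ rounds after stage $D$ is at most $Ke^{-t/(2K)}$.

The proof uses the following three lemmas. For an $\ell$-block $B$, let $n_B$ be its number of members. Let $u_B$ and $v_B$ be its numbers of unseated members and vacant arms at the start of stage $\ell$. Call $B$ *active* if $u_B>0$. Call it *resolved* if, after stage $\ell$, it has no unseated member or no vacancy.

**Lemma 5.** Given any history before stage $\ell$, an $\ell$-block with $n_B\le2b$ is resolved with probability at least $1-16^{-\ell}$.

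**Lemma 6.** Stage $\ell$ lasts $O(\ell^4)$ rounds. Its number of collisions is at most
$$\sum_{B\text{ active}}\big(O(\ell^4)(u_B+v_B)+6z_B\big),$$
where $z_B$ counts the arms newly marked in $B$. The sum of $z_B$ over all stages and blocks is at most $N$.

**Lemma 7.** Let $\rho=N/(2M)$. Every $\ell$-block satisfies
$$\mathbb E[(u_B+v_B)\mathbb 1\{B\text{ active}\}]=O(2^{\ell/2}).$$
If $\rho<1/8$, it also satisfies $\mathbb E[(n_B+b)\mathbb 1\{B\text{ active}\}]=O(\rho^2)$.

*Proof of Theorem 3.* Round 1 has at most $N^2/M$ expected collisions, and the stages last $O(\log^5K)$ rounds.

If $\rho\ge1/8$, Lemmas 6 and 7 bound the expected collisions in the stages by
$$6N+\sum_\ell K2^{-\ell}\,O(\ell^42^{\ell/2})=O(K)=O(N^2/K).$$
If $\rho<1/8$, we use $u_B+v_B\le n_B+b$ and $z_B\le b$ to get
$$\sum_\ell K2^{-\ell}\,O(\ell^4\rho^2)=O(N^2/K).$$

During the final hopping, the other players occupy at most $K-1$ arms. Each hop therefore succeeds with probability at least $1/(2K)$, which gives the tail bound. It also bounds the expected number of hops by $2NK$, and each hop accounts for at most two collisions.

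Since $N\le2(2M-1)$, Lemma 5 shows that the whole tree is unresolved with probability at most $16^{-D}=O(K^{-4})$. This event contributes $O(N/K^3)$ to both expectations.

If the tree is resolved, players remain unseated only when $N\ge2M$, and there are no more of them than spare arms. Each hop then succeeds with probability at least $1/4$. This adds $O(1)$ to both expectations. ∎

## 5 Algorithms for Optimal Allocation

Throughout this section we take $\epsilon\le1$, since a smaller tolerance can always be used.

### 5.1 Algorithms: SWEEP and SWEEP-2

In SWEEP, a single pair collision does three jobs. It tells a player that she is not the Leader, tells the Leader that she exists, and conveys her final arm through its timing.

> **SWEEP**
>
> 1. **Orthogonalization.** Run OTS until $\lceil2K\ln(K/\delta')\rceil$ rounds after stage $D$.
> 2. **Learning.** All players hop cyclically from their seats for $n=\lceil2K^2\epsilon^{-2}\ln(4K/\delta)\rceil$ cycles of $K$ rounds. Each ranks the arms by her own empirical means.
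> 3. **Assignment.** Players play their seats during $K$ windows of $K$ rounds, with the following changes in window $j$.
>    - If there is a Leader, let $a$ be her best-ranked unassigned arm. She plays arm $j$ in round $a$ of the window. A collision assigns $a$ to the player seated at $j$.
>    - If the player seated at $j$ observes no collision in the window, she becomes the Leader and assigns herself her best-ranked arm.
> 4. **Check.** Everyone plays her assigned arm. Anyone who collides in this round hops uniformly until she is alone. Thereafter each player keeps her arm.

Here $\delta'=\min\{\delta/2,\,1/(K(T'+2K))\}$, where $T'$ is the number of rounds from phase 2 through the check round. If phase 1 fails, a player without a valid instruction plays arbitrarily until the check round is over.

The variant SWEEP-2 elects the Leader first, so that learning can stop adaptively. It replaces phases 2 and 3 as follows.

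- The players run the Assignment phase with windows of one round and no assignments. This elects a Leader, who learns $N$ and all the seats.
- Everyone hops cyclically. Put $r_n=\sqrt{\ln(8Kn^2/\delta)/(2n)}$. The Leader stops after the first cycle $n$ in which $\hat\mu_{(N)}-\hat\mu_{(N+1)}\ge2r_n-\epsilon/N$, or after one cycle if $N=K$.
- She distributes her top $N$ arms among the players. In round $a$ of the next cycle, she collides with the player who is to receive arm $a$, if that is someone else. Everyone moves when this cycle ends.

The stopping rule always holds once $2r_n\le\epsilon/K$. The check round is scheduled after the cycle that follows this deterministic deadline.

### 5.2 Analysis of SWEEP and SWEEP-2

**Theorem 4.** Let $g=\min\{1,\max\{\Delta,\epsilon/N\}\}$.

1. SWEEP is $(\epsilon,\delta)$-correct without idling, and $\mathbb E[(C-2(N-1))^+]=O(N^2/K)$. With probability at least $1-\delta$, it settles within $O(K^3\epsilon^{-2}\log(K/\delta))$ rounds.
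2. SWEEP-2 is $(\epsilon,\delta)$-correct without idling, and $\mathbb E[(C-4(N-1))^+]=O(N^2/K)$. With probability at least $1-\delta$, it settles within $O(Kg^{-2}\log(K/(\epsilon\delta)))$ rounds.
3. With idling, some $(\epsilon,\delta)$-correct policy succeeds with exactly $2(N-1)$ collisions with probability at least $1-\delta$.

All implied constants are absolute. In particular, the collision bounds do not depend on $\epsilon$, $\delta$ or the gaps.

**Corollary 1.** Fix $\delta$, and let $N\to\infty$ with $\epsilon/\Delta=o(N)$. Then $C^\star=\Theta(N)$ for all $K\ge N$. If idling is allowed or $N=o(K)$, then
$$C^\star=(2+o(1))N.$$
With idling and under the conditions of Theorem 2, $C^\star=2(N-1)$ exactly.

*Proof.* Combine Theorems 1, 2 and 4. Without idling, run SWEEP with confidence $\delta/2$ and apply Markov's inequality to get $C^\star\le2(N-1)+O(N^2/(K\delta))$. ∎

## 6 Summary and Future Directions

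The collision bound of DLC can be lowered to two per player, and no further to first order. Without idling, the extra cost is at most a constant times what the first round already forces. Three questions remain open.

1. Without idling and with $N/K$ bounded away from zero, we determine only the order of $C^\star$. The constants in OTS are large, and we have not optimized them.
2. We do not know whether $2(N-1)$ collisions are compatible with the running time of SWEEP-2.
3. We do not know the true size of the second-order term in Theorem 1.

## 7 Appendix

### Missing proofs from Section 3

**Proof of Lemma 2.** Consider a run of $N+k$ players. The graphs $G_t$ increase with $t$, so any two of their components are nested or disjoint. Hence at most $(N+k)/k$ sets of size $k$ are ever components.

Each such set hits at most $4k$ players, since Definition 3 allows two rounds, $k$ arms per round and two players per arm. Thus there are at most $4(N+k)$ pairs $(A,j)$ with $|A|=k$ and $A$ hitting $j$. By exchangeability, and because $k\le s\le N$,
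$$\mathbb E\sum_{j\in[N]}q_k(j)\le\frac{4(N+k)}{\binom{N+k}k}\le8N\,\frac{k!}{N^k}.$$
Multiply by $N^k/k!$ and sum over $k\le s$. ∎

**Proof of Lemma 3.** Let $R$ and $R'$ be the runs of $W\cup S$ and $W\cup S'$. By Lemma 1, the players of $W$ act identically in both. Call an arm *free* in a round if no player of $W$ plays it.

Let $t\le\infty$ be the first round in which some free arm is played

- (i) by a member of $U'$ in $R'$ and by a member of $S$ in $R$, or
- (ii) by a member of $U$ in $R$ and by a member of $S'$ in $R'$.

*The members of $P$ act identically in $R$ and $R'$ through round $t$.* We argue by induction, comparing their indicators in a round before $t$. A member of $P$ on a non-free arm collides in both runs. On a free arm, the choice of $t$ means that she meets no member of $U$ in $R$ and no member of $U'$ in $R'$. Her indicator is then determined by the actions of $P$. This argument also shows that, before $t$, no pair collision joins $P$ to $U$ in $R$ or to $U'$ in $R'$.

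*The round $t$ is finite.* If $P\ne\emptyset$, this follows from the previous sentence and the connectedness of $S$. If $P=\emptyset$, the common final arm is eventually free by Lemma 1, so (i) eventually occurs.

By symmetry, assume that (i) occurs in round $t$, with players $u'\in U'$ and $j\in S$. Let $A$ be the component of $u'$ in the graph $G_t$ of $R'$. It lies in $S'$ and avoids $P$, so $A\subseteq U'$. Let $R''$ be the run of $W\cup S\cup A$.

*Through round $t$ of $R''$, the players of $W\cup S$ act as in $R$, and those of $A$ act as in $R'$.* Again we use induction. Consider an arm in a round before $t$.

- If no member of $A$ plays it, it has the same occupants as in $R$.
- If a member of $A$ plays it and it is not free, Lemma 1 puts at least two players of $W$ on it. Every occupant collides, both in $R''$ and in her original run.
- If a member of $A$ plays it and it is free, no member of $S$ plays it, by the choice of $t$. In $R'$ it has at most two occupants. If it has two, they form a pair collision and both lie in $A$. It thus has the same occupants as in $R'$.

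In each case the indicators agree, which completes the induction.

These cases also show that the pair collisions involving $A$ before $t$ are the same in $R''$ as in $R'$. So $A$ is a component of $G_t$ in $R''$. Its contacts before $t$ occur only on non-free arms, and hence in at most one round by Lemma 1.

In round $t$, players $u'$ and $j$ share a free arm. The non-members of $A$ on this arm are its occupants in $R$, and there are at most two of them. Therefore $A$ hits $j$. ∎

**Proof of Lemma 4.** Call a $d$-tuple of seeds *good* if the event in the lemma holds. Goodness does not depend on the order of the tuple. For $0\le r\le d$, define
$$f_r=\frac{N^r}{r!}\,\sup_P\ \Pr_U\{(P,U)\text{ is good}\},$$
where $P$ ranges over tuples of $d-r$ seeds and $U$ consists of $r$ fresh seeds. Clearly $f_0\le1$. We prove by induction that $f_r\le(2L)^r$. The case $r=d$ is the lemma.

Fix $r\ge1$ and $P$, and let $p=\Pr\{(P,U)\text{ is good}\}$. Draw $U$ and $U'$ independently. When both $(P,U)$ and $(P,U')$ are good, Lemma 3 applies. By symmetry,
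$$p^2\le2\Pr\{\text{both are good, and some }A\subseteq U'\text{ hits a member of }P\cup U\},$$
where the hit takes place in the run of $W\cup P\cup U\cup A$.

Condition on a $U$ for which $S=P\cup U$ is good. For a fixed set $A$ of $k$ positions in $U'$, the hit depends only on the seeds of $A$. Its probability is at most $\sum_{j\in S}q_k(j)$. Given those seeds, $(P,U')$ is good with probability at most $f_{r-k}(r-k)!/N^{r-k}$. The conditional probability of the displayed event is therefore at most
$$\sum_{k=1}^r\binom rk\,f_{r-k}\frac{(r-k)!}{N^{r-k}}\sum_{j\in S}q_k(j)\ \le\ \frac{r!}{N^r}(2L)^{r-1}\sum_{j\in S}h_j\ \le\ \frac{r!}{N^r}(2L)^{r-1}L.$$
The last step uses that $S$ is light. Hence $p^2\le p\,(2L)^r\,r!/N^r$, which gives $f_r\le(2L)^r$. ∎

### Missing proofs from Section 4

**Proof of Proposition 1.** For part 1, let $p_a$ be the probability that a player first plays arm $a$. Arms with $p_a\ge1/(2K)$ carry at least half of the mass. Each player thus collides with probability at least
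$$\tfrac12\big(1-e^{-(N-1)/(2K)}\big)\ge\frac{N-1}{8K}.$$

For part 2, consider only the first $\lfloor K/2\rfloor$ rounds. Let $C_t$ be the number of collisions in round $t$, and let $C'=\sum_tC_t$. Since $K-C_t$ players are alone, at most $C_t$ arms are unplayed in round $t$.

Call a play *fresh* if the player has not used that arm before, and let $F$ be the number of fresh plays. Given the past and the other plays in its round, a fresh play is uniform over at least $K/2$ arms. The other players leave at most $C_t+1$ arms empty, and a round has at most $K$ fresh plays. Counting the fresh plays that do not collide gives
$$\mathbb EF-\mathbb EC'\le2\,\mathbb EC'+\tfrac2K\,\mathbb EF.$$
Since $K\ge4$, we obtain $\mathbb EF\le6\,\mathbb EC'$.

Now reveal the plays one at a time. Let $Y$ be the number of arms that nobody has played so far, and let $H_Y=\sum_{i\le Y}1/i$. A fresh play decreases $H_Y$ by $1/Y$ with probability at most $2Y/K$, and other plays leave it unchanged. The final value of $Y$ therefore satisfies
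$$H_K-\mathbb EH_Y\le2\,\mathbb EF/K\le12\,\mathbb EC'/K.$$
It also satisfies $H_Y\le Y\le C_t$ for every $t$, so $H_Y\le3C'/K$. Adding the two bounds gives $\ln K\le H_K\le15\,\mathbb EC'/K$. ∎

**Proof of Lemma 5.** An inactive block is resolved, so assume $1\le u_B\le2b\le2^{\ell+2}$.

*Root.* The root is vacant. Either it is an internal arm that belonged to no earlier block, or $B$ is a single leaf whose members collided in round 1. Some $i$ in the loop has $2^{i-1}\le u_B\le2^i$. While the root is vacant, each round with this $i$ fills it with probability
$$u_B2^{-i}(1-2^{-i})^{u_B-1}\ge1/8.$$

*Match.* Let $x\le y$ be the current sizes of the two sides, agents and unseated members. Neither increases, and initially $y\le2b\le2^{\ell+2}$. If there are agents, then $b\ge3$.

Suppose $x\ge1$ and $2^{i-1}\le y\le2^i$ in a trial with index $i$. Then $w=\min\{2^i,b\}$ satisfies $w\ge2$ and $y/2\le w\le2y$. Each participant on the smaller side is matched with probability
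$$\frac yw\Big(1-\frac1w\Big)^{x+y-2}\ge\frac12\Big(1-\frac1w\Big)^{4w}\ge2^{-9}.$$
So if $y\le2^i$ when the trials with index $i$ begin, each trial multiplies the expectation of $x\,\mathbb 1\{y\ge2^{i-1}\}$ by at most $1-2^{-9}$. After these trials, $x=0$ or $y<2^{i-1}$, except with probability at most $2^{\ell+2}(1-2^{-9})^{\kappa\ell}$. If no such exception occurs for any $i$, then $x=0$ at the end.

*The stage.* The probability that the root stays vacant, or that some call of Match exhausts neither side, is at most
$$(7/8)^{\kappa\ell}+2\ell(\ell+2)2^{\ell+2}(1-2^{-9})^{\kappa\ell}.$$
For a large absolute constant $\kappa$, this is at most $16^{-\ell}$ for all $\ell\ge1$.

Outside this event, suppose an unseated member remains. Then every agent was matched. By induction on depth, every arm of $B$ either lies in a marked subtree or obtained an awake occupant. Marked subtrees are full, so $B$ has no vacancy. ∎

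**Proof of Lemma 6.** A trial takes $O(\ell)$ rounds, a call of Match takes $O(\ell^3)$, and the stage takes $O(\ell^4)$.

Call (player, round) a *move* if the player is unseated or away from her seat. Seats are distinct, so the number of collisions is at most twice the number of moves. Members of inactive blocks make no moves. In an active block the moves are as follows.

- Unseated members make $O(\ell^4)u_B$ moves.
- Each vacancy has an agent in at most one call of Match, so agents make $O(\ell^3)v_B$ moves there.
- Each participant displaces at most one bystander per trial, which adds moves of the same order.
- Each awake player makes at most three further moves, two in the descent and one in the ascent.

It remains to count awake players. Suppose a non-root arm has an awake occupant and its subtree is full after the descent. Each of its unmarked children was visited, and so obtained an awake occupant. By induction from the leaves, the arm is marked in the ascent.

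Every other non-root arm with an awake occupant is an ancestor of a vacancy. There are thus at most $1+z_B+\ell v_B$ awake players, which gives the bound. Finally, only occupied arms are marked, and each is marked once. ∎

**Proof of Lemma 7.** A block with $a$ arms has a binomial number of members with mean $\rho(a+1)$. Since $N\le2M+1$ and $a+1\le2M$, we have $(\rho-1)(a+1)\le1$. The mean and variance are therefore at most $a+2$. This proves the first claim for $\ell=1$.

For $\ell\ge2$, the block $B$ consists of its vacant root and two $(\ell-1)$-blocks $A$ and $A'$, of sizes $a$ and $a'$. The numbers $a+1$ and $a'+1$ are within a factor 2 of each other. Put
$$X=|n_A-\rho(a+1)|+|n_{A'}-\rho(a'+1)|,$$
so that $\mathbb EX=O(2^{\ell/2})$.

Suppose both halves were resolved. Then $u_B+v_B=1+|n_A-a|+|n_{A'}-a'|$. If $B$ is also active, one half overflowed, say $n_A\ge a+1$. This gives $(1-\rho)(a+1)\le X$, and hence $|1-\rho|(a+1)\le X+1$. Therefore
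$$u_B+v_B\le3+X+3(X+1)=4X+6.$$

By Lemma 5 and Chebyshev's inequality, some half is unresolved with probability $O(2^{-\ell})$. We always have $u_B+v_B\le n_B+b$, and $\mathbb E(n_B+b)^2=O(4^\ell)$. By Cauchy–Schwarz, this event contributes $O(2^{\ell/2})$. The first claim follows.

Now let $\rho<1/8$. For any block $A\subseteq B$ with $a$ arms, summing over the sets of $k$ players gives
$$\mathbb E\big[(n_B+b)\mathbb 1\{n_A\ge k\}\big]\le\frac{(\rho(a+1))^k}{k!}\,\big(k+\rho(b+1)+b\big).\tag{1}$$
For $\ell=1$, an active block has $n_B\ge2$, and (1) with $A=B$ and $k=2$ gives $O(\rho^2)$.

For $\ell\ge2$, an active block has a half $A$ of one of two kinds.

- *$n_A\ge a+1$.* By (1), this case contributes $O(a)(e\rho)^{a+1}=O(\rho^2)$.
- *$2\le n_A\le a$ and $A$ is unresolved.* By (1) with $k=2$ and Lemma 5, this case contributes $O(\rho^28^\ell)\cdot16^{-(\ell-1)}=O(\rho^2)$. ∎

### Missing proofs from Section 5

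**Proof of Theorem 4.** By Theorem 3, phase 1 has $O(N^2/K)$ expected collisions and fails with probability at most $\delta'$.

After a failure, there are at most $NT'$ further collisions through the check round. Each later hop succeeds with probability at least $1/K$, so hopping adds at most $2NK$ expected collisions. Failure thus contributes at most $\delta'N(T'+2K)\le N/K$. In parts 1 and 2 we may now assume that phase 1 succeeds.

*Part 1.* Cyclic hopping causes no collisions. The player with the lowest seat becomes the only Leader and has one pair collision with each other player. The assigned arms are distinct, so exactly $2(N-1)$ collisions occur after phase 1.

The Leader's samples are independent of the seating. By Hoeffding's inequality, all her estimates are within $\epsilon/(2K)$ of the means with probability at least $1-\delta/2$. Her top $N$ arms then have total mean within $\epsilon$ of the optimum. The time bound follows by adding the phase lengths.

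*Part 2.* The election and the announcement cause $2(N-1)$ collisions each, and there are no others after phase 1.

By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ all the Leader's estimates are within $r_n$ of the means after every cycle $n$. When she stops, no rejected arm then exceeds a chosen arm by more than $\epsilon/N$, so the run succeeds.

On the same event, her empirical gap is at least $\max\{0,\Delta-2r_n\}$. She therefore stops once $4r_n\le g$, which takes $O(g^{-2}\log(K/(g\delta)))$ cycles. Since $1/g\le K/\epsilon$ and phase 1 lasts $O(K\log(K/(\epsilon\delta)))$ rounds, the time bound follows.

*Part 3.* Each player draws a uniform ticket from $\{1,\dots,\lceil K^2/\delta\rceil\}$. The tickets are distinct with probability at least $1-\delta/2$. Each ticket has its own time slot, during which everyone except its holder and the Leader idles.

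The holder first samples every arm $n$ times, with $n$ as in SWEEP. She then plays arm 1 for $K$ rounds. The Leader, if there is one, plays arm 1 only in the $a$-th of these rounds, where $a$ is her best-ranked unassigned arm. A collision assigns $a$ to the holder. A holder who observes no collision becomes the Leader and assigns herself her best-ranked arm.

After the last slot, everyone moves to her assigned arm. With distinct tickets there are exactly $N-1$ pair collisions, and correctness follows as in part 1. ∎
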